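# Recovering High-Order Language Models from Bags of Words Using Generating Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequences are often stored as bags of words, which record how often each symbol occurs but not where. First-order Markov chains can be fitted to such data by EM, but it has been unknown whether bags determine a model with longer memory or with phrase structure. The difficulty is that each observed probability is a sum over many orderings, and a word no longer reveals the state that produced it. We answer the question for two classical model families. For every $n$ and every vocabulary of at least three words, bags determine almost every $n$-gram model up to reading direction. When document lengths are set externally, the direction is determined too, and one sufficiently large length is enough. For almost every probabilistic context-free grammar, over a vocabulary of any size, bags determine the law of the unordered parse tree. Finally, for each fixed $n$, we learn smoothed $n$-gram models from sampled bags in time polynomial in the vocabulary size.

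## 1 Introduction

Order is missing from many records of sequential data. A search index keeps the word counts of a document. Unsynchronized sensors report which routers carried a message, and expression experiments report which genes took part in a pathway. In each case the object of interest is the mechanism that produced the order.

Rabbat, Figueiredo, and Nowak (2008) modeled such records as shuffled trajectories of a Markov chain and developed EM algorithms for them. Zhu et al. (2008) showed experimentally that useful bigram models can be learned from bags. Both works concern first-order chains. For grammars, earlier results use ordered sentences. Hsu, Kakade, and Liang (2012) tested local identifiability numerically and found that the parameters of a general grammar are not identifiable. Clark and Fijalkow (2020) gave consistent estimators under conditions that include an anchor word for every nonterminal. We know of no identifiability theorem from bags for trigram or higher-order models, or for grammars.

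The closest algebraic results concern determinants. Loewy (1986) gave conditions under which principal minors determine a matrix up to diagonal similarity and transposition. This corresponds to having a separate word for every state. Reichstein and Vistoli (2017) proved that a generic tuple of at least three matrices is determined by its characteristic polynomial up to finitely many conjugacy classes. Neither result applies to $n$-gram models with $n\ge3$. With $V$ words, such a model has $V^{n-2}$ states ending in each word, and its matrices are sparse and far from generic.

Take the bag $\{1,1,2,3\}$ as an example. Its probability is the sum of twelve document probabilities. Under a grammar, each of these is itself a sum over five bracketings and over all hidden labels. By Parikh's theorem (1966), the set of possible bags cannot even distinguish a context-free language from a regular one.

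We show that the probabilities of the bags retain the missing information. For $n$-gram models, we expand the logarithm of the denominator of the bag generating function over closed walks, and isolate walks by taking residues. For grammars, the generating function is algebraic, and we recover the nonterminals as the functions of slowest growth on the variety it defines. We then turn the first result into a learning algorithm.

## 2 Language Models Observed Through Bags

We define the two model families and then collect the tools used in the proofs.

### 2.1 Problem Formulation

The vocabulary is $\Sigma=\{1,\dots,V\}$. A document $w=w_1\cdots w_L$ has *bag* $c(w)\in\mathbb N^V$, its vector of word counts. For a function $p$ on documents, $p^R(w)=p(w_L\cdots w_1)$ is its *reversal*.

Fix $n\ge2$, and put $r=n-1$ and $m=V^r$. The de Bruijn graph has states $\Sigma^r$ and edges $as\to sb$, where $a,b\in\Sigma$ and $s\in\Sigma^{r-1}$.

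**Definition 1 ($n$-gram model).** A *weighted $n$-gram model* $\theta=(\pi,P,\beta)$ consists of vectors $\pi,\beta\in\mathbb C^m$ and a matrix $P$ supported on these edges. A document of length $L\ge r$ has weight
$$p(w)=\pi_{u_r}P_{u_ru_{r+1}}\cdots P_{u_{L-1}u_L}\beta_{u_L},\qquad u_t=w_{t-r+1}\cdots w_t .$$
There are two probabilistic versions. In both, $\pi$ is a probability vector and all weights are nonnegative.

- In a *self-terminating* model, $P\mathbf 1+\beta=\mathbf 1$, and $\beta_u$ is the probability of stopping at $u$.
- In a *given-length* model, $P$ is stochastic and $\beta=\mathbf 1$, so $p$ is a law on documents of each length. For $n=2$ this is the model of Rabbat et al.

**Definition 2 (Probabilistic context-free grammar).** A grammar with $k$ nonterminals draws its root from a law $\alpha$ on $\{1,\dots,k\}$. It rewrites $i\to jl$ with probability $R_{ijl}$ and $i\to a\in\Sigma$ with probability $E_{ia}$. The *unordered parse tree* of a finite derivation keeps the tree and the words at its leaves. It forgets the nonterminal labels and the order of children.

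**Goal:** Given the law of $c(w)$, identify the model among all models with the same $n$, or with at most $k$ nonterminals. The competing model, whose quantities carry primes, is never assumed generic.

### 2.2 Preliminary

Write $f_L(z)=\sum_{|w|=L}p(w)z^{c(w)}$ and $f=\sum_Lf_L$. Knowing $f_L$ is the same as knowing the weights of all bags of length $L$.

For an $n$-gram model, let $Y(z)$ be diagonal with entry $z_a$ at each state ending in $a$. Set
$$T(z)=PY(z)=\sum_az_aT_a,\qquad D(z)=\det(I-T(z)).$$
Then $f_L=\sum_u\pi_uz^{c(u)}(T^{L-r}\beta)_u$. Hence $Df$ is a polynomial, and $(f_L)_{L\ge r}$ satisfies a monic linear recurrence of order $m$.

Any two states are joined by exactly one walk of length $r$. So if $P$ is invertible and $\alpha^\top=\pi^\top P^{-r}$, then
$$p(w)=\alpha^\top T_{w_1}\cdots T_{w_L}\beta,\qquad f=\frac ND+\text{polynomial},\qquad N=\alpha^\top\operatorname{adj}(I-T)\beta, \tag{1}$$
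with $\deg N<m$. Conjugating $P$ by an invertible diagonal matrix is a *gauge transformation*. It preserves $D$, and it preserves $p$ if $\pi$ and $\beta$ are rescaled accordingly.

For a grammar, put $Q_i(x)=\sum_{j,l}R_{ijl}x_jx_l$. Then $f=\alpha^\top F$, where $F$ is the unique power series with $F(0)=0$ and
$$F=Q(F)+Ez \tag{2}$$
(Chomsky and Schützenberger 1963).

A property is *generic* if it holds outside a proper algebraic subset of the complex weights.

**Remark 1.** Suppose a generic property is invariant under a group of rescalings that can normalize any positive weights into probabilities. The largest Zariski open set on which it holds is invariant and contains a positive point, so it contains a normalized point. The property therefore holds for almost every probabilistic model.

We use four published results.

- **Bertini** (Jouanolou 1983, Theorem 6.3). Let $U$ be a smooth irreducible complex variety with a morphism to projective space whose image has dimension at least two. The scheme-theoretic preimage of a generic hyperplane is smooth and irreducible.
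- **Bézout** (Fulton 1998, Chapter 8). The degrees of the irreducible components of an intersection of $j$ projective quadrics sum to at most $2^j$. For a finite intersection in $\mathbb P^j$, the multiplicities sum to $2^j$.
- **Unit equations** (Brownawell and Masser 1986). Let $u_1,\dots,u_j$ be rational functions on a smooth projective complex curve of genus $\mathfrak g$, with no zeros or poles outside a finite set $S$. If their sum vanishes and no proper subsum does, then $\deg(u_1/u_2)\le\binom j2(|S|+2\mathfrak g)$.
- **Łojasiewicz** (Bochnak, Coste, and Roy 1998, Corollary 2.6.7). If $a,b$ are continuous semialgebraic functions on a compact semialgebraic set and $a=0$ implies $b=0$, then $|b|\le C|a|^{1/C}$ for some $C$.

## 3 Identifiability

We first state the rigidity property behind the $n$-gram results and illustrate it. We then treat Markov models (Theorems 2 and 3) and branching models (Theorem 4). All proofs are in the supplement.

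**Theorem 1 (Rigidity).** Let $V\ge3$ and $n\ge2$. For generic $P$, the polynomial $D$ is irreducible of degree $m$, and the edge weights $P'$ with $D'=D$ form finitely many gauge classes.

### 3.1 Motivating Example

Some ambiguity cannot be avoided.

**Remark 2.** A model and its reversal have the same bags. Special models have further ambiguities: the bigram model that always outputs $123$ has the same bags as the one that always outputs $132$.

To see what survives, expand $-\log D=\sum_{j\ge1}\operatorname{tr}(T^j)/j$ over closed walks. For a bigram model, the coefficient of $z_1z_2$ is $P_{12}P_{21}$, and that of $z_1z_2z_3$ is
$$P_{12}P_{23}P_{31}+P_{13}P_{32}P_{21}.$$
The product of these two summands is known from the two-cycles, so a quadratic equation gives both.

For a trigram model, the coefficient of $z_1^2z_2z_3$ already mixes the cyclic words $1123$, $1132$ and $1213$. The number of mixed terms grows rapidly with $n$, so we use poles in place of coefficients.

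The rotation edges $as\to sa$ split the states into cycles, a classical decomposition of the de Bruijn graph (see Mykkeltveit 1972). When all other edges are weak, each cycle contributes its own pole to the expansion. A joint residue at two or three of these poles isolates the shortest tours through the corresponding cycles. We show that these tours control every edge.

### 3.2 Identification When the Model Is Markov

The denominator leaves finitely many candidates, and the numerator selects among them. On $\{D=0\}$, the numerator is a product of two factors, one depending on $\alpha$ and one on $\beta$. For generic $\alpha$ this factorization is essentially unique. Exchanging the factors corresponds to reversal.

**Theorem 2 (Identification of weighted models).** Let $V\ge3$ and $n\ge2$. There is a nonzero polynomial $g_0$ with the following property. If $g_0(\theta)\ne0$ and a weighted $n$-gram model $\theta'$ satisfies $f'_L=f_L$ for $2m$ consecutive lengths $L\ge r$, then $p'=p$ or $p'=p^R$.

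**Theorem 3 (Identifiability of $n$-gram models).** Let $V\ge3$ and $n\ge2$.

1. Almost every self-terminating model is determined up to reversal by its bag probabilities at any $2m$ consecutive lengths $L\ge r$.
2. Almost every given-length model is determined, including its direction, by the same data.
3. For each $L>8m^6$, almost every given-length model is determined by its bag law at the single length $L$.

Part 3 shows that identification needs neither short documents nor comparisons between lengths.

### 3.3 Identification When the Model Is Branching

For a grammar, Eq. (2) defines the variety
$$X=\{(x,z)\in\mathbb C^k\times\mathbb C^V:\ x=Q(x)+Ez\}.$$

**Definition 3 (Nondegenerate grammar).** A grammar is *nondegenerate* if:

- (G1) for some $z$, the system $Q(x)+Ez=0$ has exactly $2^k$ distinct complex solutions;
- (G2) $X$ is smooth and irreducible;
- (G3) $\alpha^\top x$ takes $2^k$ distinct values on some fiber of $X\to\mathbb C^V$.

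**Theorem 4 (Identifiability of grammars).** Let $k,V\ge1$. Almost every grammar is nondegenerate. Suppose a grammar with at most $k$ nonterminals agrees with a nondegenerate one on the probabilities of all bags of length at most $4^k$. Then there is a matrix $S$ with
$$Q'(Sx)=SQ(x),\qquad E'=SE,\qquad S^\top\alpha'=\alpha .$$
In particular, the two grammars give the same probability to every unordered parse tree.

Intuitively, $f$ determines $X$, and the coordinates $x_i$ together with the constants span the regular functions on $X$ that grow at most like $|z|^{1/2}$. For $V=1$, the theorem says that the law of the sentence length determines the law of the tree shape.

Neither remaining ambiguity can be removed. Moving mass between $R_{ijl}$ and $R_{ilj}$ preserves the bags. A change of basis close to the identity with $S\mathbf 1=\mathbf 1$ turns a positive grammar into another one with the same law of unlabeled trees.

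## 4 Learning $n$-gram Models from Bags

We now learn a self-terminating model from independent bags. Let $V\ge n+3$. The method fits small sub-vocabularies and then assembles the fits.

**Learning Local Models.** Let $\Gamma$ range over the sets of $n+2$ words that contain $1$ and $2$. The probabilities of bags over $\Gamma$ depend only on the restricted weights $\theta_\Gamma$. These form a weighted model in a unit cube whose dimension depends only on $n$.

Take $g_0$ from Theorem 2 for $n+2$ words, scaled so that $|g_0|\le1$ on the cube. Define
$$g=g_0\cdot\big(p(1^r2)-p(21^r)\big)\prod_{u\in\Gamma^r}p(u),\qquad \gamma=\min_\Gamma|g(\theta_\Gamma)|,\qquad L_0=r+2(n+2)^r-1 .$$

**Learning the Global Model.** Each local fit may be reversed. The common test document $1^r2$ lets us give all fits the same orientation.

**Algorithm 1** (input: sampled bags and an accuracy $\eta$).

1. Compute the empirical frequencies of the bags of length at most $L_0$.
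2. For each $\Gamma$, find the point of an $\eta$-grid of the cube that best fits the frequencies over $\Gamma$ in maximum norm. Call its document weights $\hat q_\Gamma$.
3. Reverse $\hat q_\Gamma$ if $\hat q_\Gamma(1^r2)<\hat q_\Gamma(21^r)$. For each $w$ of length $r$ or $n$, set $\hat q(w)=\hat q_\Gamma(w)$ for some $\Gamma$ containing its words.
4. For each edge $u\to v$ that appends $b$, set $\hat M_{uv}=\hat q(ub)/\hat q(u)$. Compute $\hat h=(I-\hat M)^{-1}\mathbf 1$.
5. Return $\hat\pi_u\propto\hat q(u)\hat h_u$, $\hat P_{uv}=\hat M_{uv}\hat h_v/\hat h_u$ and $\hat\beta_u=1/\hat h_u$.

A *$\nu$-smoothed* model is $(1-\nu)\theta_0+\nu\theta_1$. Here $\theta_0$ is any self-terminating model. The initial law of $\theta_1$ and its laws of the next word or stop are independent and uniform on their simplices.

**Theorem 5 (Polynomial learnability).** For each $n$ there is $C_n$ such that the following holds for $\epsilon,\delta\in(0,1)$. If $\gamma>0$, Algorithm 1 with a suitable $\eta$ uses $(V/\gamma\epsilon)^{C_n}\log(2/\delta)$ bags and operations. With probability at least $1-\delta$, its output is within total variation distance $\epsilon$ of $p$ or $p^R$, as a law on ordered documents. A $\nu$-smoothed model has $\gamma\ge(\nu\delta/V)^{C_n}$ with probability at least $1-\delta$.

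**Complexity Analysis.** There are at most $V^n$ local searches, each over $\eta^{-O_n(1)}$ points, and one linear system of size $m$. The document lengths used do not grow with $V$. We give no explicit bound on $C_n$, so the theorem establishes polynomial learnability and makes no claim of practical speed.

## 5 Conclusion

Bags of words determine almost every $n$-gram model over three or more words, up to at most reversal. They also determine the unordered phrase structure of almost every context-free grammar. For fixed $n$, smoothed $n$-gram models can be learned from bags in polynomial time. Our results do not cover $n$-gram models over two words or given-length models constrained to start in stationarity. An efficient algorithm for grammars also remains open.

## References

- Beauville, A. 2000. Determinantal hypersurfaces. *Michigan Math. J.* 48.
- Bochnak, J.; Coste, M.; and Roy, M.-F. 1998. *Real Algebraic Geometry*. Springer.
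- Brownawell, W. D.; and Masser, D. W. 1986. Vanishing sums in function fields. *Math. Proc. Cambridge Philos. Soc.* 100.
- Carbery, A.; and Wright, J. 2001. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
- Chomsky, N.; and Schützenberger, M. P. 1963. The algebraic theory of context-free languages. In *Computer Programming and Formal Systems*.
- Clark, A.; and Fijalkow, N. 2020. Consistent unsupervised estimators for anchored PCFGs. *TACL* 8.
- Dixon, A. C. 1902. Note on the reduction of a ternary quantic to a symmetrical determinant. *Proc. Cambridge Philos. Soc.* 11.
- Fulton, W. 1998. *Intersection Theory*, 2nd ed. Springer.
- Hsu, D.; Kakade, S. M.; and Liang, P. 2012. Identifiability and unmixing of latent parse trees. *NeurIPS*.
- Jouanolou, J.-P. 1983. *Théorèmes de Bertini et applications*. Birkhäuser.
- Loewy, R. 1986. Principal minors and diagonal similarity of matrices. *Linear Algebra Appl.* 78.
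- Mykkeltveit, J. 1972. A proof of Golomb's conjecture for the de Bruijn graph. *J. Combin. Theory B* 13.
- Parikh, R. 1966. On context-free languages. *J. ACM* 13.
- Rabbat, M.; Figueiredo, M.; and Nowak, R. 2008. Network inference from co-occurrences. *IEEE Trans. Inf. Theory* 54.
- Reichstein, Z.; and Vistoli, A. 2017. On the dimension of the locus of determinantal hypersurfaces. *Canad. Math. Bull.* 60.
- Zhu, X.; Goldberg, A. B.; Rabbat, M.; and Nowak, R. 2008. Learning bigrams from unigrams. *ACL-08: HLT*, 656–664.

---

# Supplementary Material

## A Proof of Theorem 1

### Outline of Proof

We first prove irreducibility. Finiteness then reduces, as in Reichstein and Vistoli (2017), to finding one point where the differential of $P\mapsto D$ has the smallest possible kernel. We find such a point by making all edges other than the rotation edges weak.

### Irreducibility

The rotation edges form a permutation of the states, so $\det P\neq0$ generically. The degree-$m$ part of $D$ is $\pm\det P\det Y(z)$, so $\deg D=m$.

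View $D$ in $\mathbb C[P,z]$, and let $H$ be an irreducible factor. Since $D=1$ at $P=0$, we can scale $H$ to equal $1$ there. The gauge group is connected and fixes $D$, so it fixes $H$. Hence each monomial of $H$ uses as many edges into any state as out of it.

Let $U$ be the nonempty set of states with an outgoing edge that occurs in $H$. The determinant $D$ has degree at most one in the weights of each row. Every edge occurs in $D$, because it lies on a simple cycle. Thus all edges leaving a state of $U$ occur in $H$, and by balance their heads lie in $U$. Strong connectivity gives $U=\Sigma^r$. So $D/H$ is free of $P$ and equals $1$. By Gauss's lemma, $D$ is irreducible over $\mathbb C(P)$.

Now factor $D$ over the algebraic closure of $\mathbb C(P)$, with all constant terms equal to $1$. On the $z_1$-axis, $D=1-P_{uu}z_1$ for $u=1^r$. Exactly one irreducible factor is therefore nonconstant on this axis. That factor is Galois invariant, so it equals $D$. Absolute irreducibility persists under generic specialization of $P$.

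### Parallel Edges Between Necklaces

Call the rotation edges *internal* and their cycles *necklaces*. The states of a necklace $A$ share a bag $c(A)$. An *external* edge $e:as\to sb$, with $a\ne b$, joins necklaces with different bags. It has the opposite edge $\bar e:bs\to sa$.

**Lemma 1.** Suppose there is more than one edge from a necklace $A$ to another necklace $B$. Then there are exactly two, $e_1$ and $e_2$, and $|A|=|B|=r$. Let $d_{ij}$ be the length of the closed walk that takes $e_i$, follows $B$ to the tail of $\bar e_j$, takes $\bar e_j$, and follows $A$ back. Then, modulo $r$,
$$d_{11}\equiv d_{22}\equiv0,\qquad d_{12}\equiv-d_{21}\equiv d,\qquad 2d\not\equiv0 .$$

*Proof.* Represent $B$ by a cyclic word $y:\mathbb Z_r\to\Sigma$. The bags of $A$ and $B$ determine the letters $a,b$. Each edge from $A$ to $B$ comes from a position $t$ with $y_t=b$ such that replacing this letter by $a$ gives a word $y^t$ representing $A$. Distinct edges come from distinct positions.

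Take two such positions $t\ne t'$. The pair $(y^t_i,y^{t'}_i)$ equals $(a,b)$ only at $i=t$, and equals $(b,a)$ only at $i=t'$. Both words have period $|A|$, so $|A|=r$. Applying this to the opposite edges gives $|B|=r$.

Choose $d\ne0$ in $\mathbb Z_r$ with $y^{t'}_{i+d}=y^t_i$ for all $i$. Then $t'\ne t+d$, since otherwise $y$ would be invariant under the shift by $d$. If $2d=0$, this shift exchanges $y^t$ and $y^{t'}$. The pair at $t+d$ is then $(b,a)$, which forces $t'=t+d$. Hence $2d\ne0$.

Put $\zeta=e^{2\pi\mathrm i/r}$ and $Z=\sum_{i:y_i=b}\zeta^i$. Then
$$Z-\zeta^{t'}=\zeta^d(Z-\zeta^t).$$
With three edges, $Z$ would be equidistant from three distinct points of the unit circle, so $Z=0$. This again gives $t'=t+d$, which is impossible.

Finally, the edge at $t$ enters $B$ at $y$ read from position $t+1$. The opposite of the edge at $t'$ leaves from $y$ read from $t'$, and enters $A$ at $y^t$ read from $t'+1-d$. The walk closes at $y^t$ read from $t$. Its length is
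$$2+(t'-t-1)+(t-t'-1+d)\equiv d .$$
Exchanging $t$ and $t'$ gives $-d$. Using the same position twice gives $0$. ∎

### The Differential

Write tangent vectors at $P$ as $\dot P_e=\varphi_eP_e$. The gauge directions are the *coboundaries* $\varphi_{uv}=\psi_v-\psi_u$, which form a space of dimension $m-1$.

**Lemma 2.** At some $P$ with positive edge weights, the kernel of the differential of $P\mapsto D$ consists only of coboundaries.

*Proof.* **Step 1: the weights.** Let $q_A(z)$ be the product of the entries of $T(z)$ around $A$. It is a monomial of degree $|A|$ whose exponent is proportional to $c(A)$. Call a set of necklaces *independent* if their bags are linearly independent. Two necklaces with different bags are independent, since both bags have size $r$.

Choose generic positive internal weights. In the coordinates $\log z_a$, the sets $\{q_A=1\}$ are affine hyperplanes with generic constant terms. So for every independent set $J$ there is a point $z^J>0$ at which $q_A=1$ exactly for $A\in J$.

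Give the ordered pairs of adjacent necklaces rationally independent lengths $\ell(A,B)\in(1,3/2)$. Give each external edge $e$ from $A$ to $B$ the weight $\kappa_e\varepsilon^{\ell(A,B)}$, with generic $\kappa_e>0$.

A *tour* $\omega$ is a sequence of external edges in which, cyclically, each edge starts in the necklace where the previous one ends. Let $|\omega|$ be its number of edges, $\ell(\omega)$ its total length, and $k_A(\omega)$ the number of its edges ending in $A$. Join consecutive edges by shortest internal arcs. Let $W_\omega(z)$ be the weight of the resulting closed walk, with the power of $\varepsilon$ omitted. This monomial has a positive coefficient, and its degree is the number of steps in the walk.

Split $P=P_0+P_1$ into internal and external parts. Then
$$D=\prod_A(1-q_A)\cdot\det\big(I-P_1Y(I-P_0Y)^{-1}\big).$$
Within $A$, an entry of $(I-P_0Y)^{-1}$ is the weight of the shortest arc divided by $1-q_A$. Expanding the logarithm in traces gives
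$$-\log D=-\sum_A\log(1-q_A)+\sum_\omega\frac{\varepsilon^{\ell(\omega)}W_\omega}{|\omega|\prod_A(1-q_A)^{k_A(\omega)}}. \tag{3}$$
On a compact set avoiding all $\{q_A=1\}$, the term of $\omega$ and its derivative along a bounded $\varphi$ are at most $C^{|\omega|}\varepsilon^{\ell(\omega)}$. The number of tours grows at most exponentially in $|\omega|$, and $\ell(\omega)>|\omega|$. So for small $\varepsilon$ we may differentiate termwise, and tours longer than any fixed $\ell_*$ contribute $o(\varepsilon^{\ell_*})$.

Suppose the lemma fails. Then for every $\varepsilon$ there is a unit kernel vector $\varphi^\varepsilon$ orthogonal to the coboundaries. Along a sequence $\varepsilon\to0$ these converge to a unit vector $\varphi$ that is not a coboundary. We derive a contradiction.

**Step 2: internal edges.** Differentiate (3) along $\varphi^\varepsilon$ and let $\varepsilon\to0$. This gives
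$$\sum_A\varphi(A)\frac{q_A}{1-q_A}=0,$$
where $\varphi(A)$ is the sum of $\varphi$ around $A$. Letting $z\to z^{\{A\}}$ shows that $\varphi(A)=0$. After subtracting one fixed coboundary from $\varphi$ and from every $\varphi^\varepsilon$, we may assume that $\varphi$ vanishes on internal edges.

**Step 3: residues.** Let $J$ be independent of size two or three. Let $z^*$ have nonzero coordinates and satisfy $q_A(z^*)=1$ exactly for $A\in J$. Consider the tours of minimal length $\ell_*$ that visit all of $J$. By rational independence, they use the same multiset of ordered necklace pairs. They therefore share the numbers $|\omega|$ and $k_A$.

Extend the functions $\xi_A=1-q_A$, $A\in J$, to local coordinates at $z^*$, and freeze the other coordinates. Multiply the derivative of (3) by $\prod_{A\in J}\xi_A^{k_A-1}$ and integrate over a small fixed torus $|\xi_A|=\text{const}$.

Any term that is holomorphic in some $\xi_A$ integrates to zero. This removes the first sum and every tour that misses a member of $J$. Divide by $\varepsilon^{\ell_*}$ and let $\varepsilon\to0$. By Cauchy's formula, after canceling a common nonzero factor,
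$$\sum_{\omega\text{ shortest through }J}\varphi(\omega)\,W_\omega(z^*)=0, \tag{4}$$
where $\varphi(\omega)$ is the sum of $\varphi$ along $\omega$.

**Step 4: parallel edges.** Let $e_1,e_2$ be as in Lemma 1, and take $J=\{A,B\}$. Up to starting point, the shortest tours are the four tours $(e_i,\bar e_j)$. Write $W_{ij}$ for their weights at $z^J$.

Eq. (4) applies at $z^*=\zeta z^J$ for every $r$-th root of unity $\zeta$. Indeed, $q_A$ and $q_B$ have degree $r$, and every other $q$ has modulus different from $1$ there. The residues $0,d,-d$ are distinct modulo $r$, so Fourier inversion in $\zeta$ gives
$$\varphi_{e_1}+\varphi_{\bar e_2}=0,\qquad \varphi_{e_2}+\varphi_{\bar e_1}=0,\qquad W_{11}(\varphi_{e_1}+\varphi_{\bar e_1})+W_{22}(\varphi_{e_2}+\varphi_{\bar e_2})=0 .$$
Thus $(W_{11}-W_{22})(\varphi_{e_1}-\varphi_{e_2})=0$. Since the $\kappa_e$ are generic, $W_{11}\ne W_{22}$. So on external edges, $\varphi$ depends only on the ordered pair of necklaces.

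**Step 5: conclusion.** All shortest tours through $J$ now have the same value $\varphi(\omega)$. Since $W_\omega(z^J)>0$, Eq. (4) shows that this value is zero.

Let $h(A,B)$ be the sum of $\varphi$ along the $\ell$-shortest path of necklaces from $A$ to $B$. A shortest tour through $J$ concatenates such paths in some cyclic order. For independent pairs this gives $h(A,B)=-h(B,A)$. For independent triples it gives
$$h(A,B)+h(B,C)+h(C,A)=0 \tag{5}$$
in one orientation, and hence in both.

Eq. (5) also holds for three distinct bags that span only a plane. Since $V\ge3$, some necklace $G$ has its bag outside that plane. Adding (5) for $(G,A,B)$, $(G,B,C)$ and $(G,C,A)$ proves the claim.

Let $A_0$ be the necklace of $1^r$, which is the only necklace with its bag. Put $\psi(A)=h(A_0,A)$ and $\psi(A_0)=0$. A single edge is a shortest path, so every external edge from $A$ to $B$ has
$$\varphi_e=h(A,B)=\psi(B)-\psi(A).$$
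Together with Step 2, this makes $\varphi$ a coboundary, a contradiction. ∎

### Formal Proof of Theorem 1

By Lemma 2, the differential has generic corank at most $m-1$. By the theorem on fiber dimensions, the whole fiber through a generic $P$ has dimension at most $m-1$.

Every $P'$ in this fiber has strongly connected support. Otherwise $P'$ would be block triangular, and $D$, which has degree $m$, would factor nontrivially. So each gauge orbit in the fiber has dimension $m-1$, and it is dense in an irreducible component of the fiber. Two disjoint orbits cannot be dense in the same component, since orbits are constructible. Hence there are finitely many orbits. ∎

## B Proof of Theorem 2

Call $(\alpha',T',\beta')$ *similar* to $(\alpha,T,\beta)$ if $T'=STS^{-1}$, $\beta'=S\beta$ and $S^\top\alpha'=\alpha$ for a constant invertible $S$. The next lemma uses the classical idea of recovering a determinantal representation from its adjugate (Dixon 1902; Beauville 2000).

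**Lemma 3.** Let $P$ satisfy the conclusions of Theorem 1, and let $\beta\ne0$. For generic $\alpha$, every $(\alpha',P',\beta')$ with $D'=D$ and $N'=N$ gives a triple similar to $(\alpha,T,\beta)$ or to $(\beta,T^\top,\alpha)$.

*Proof.* Let $K$ be the function field of the hypersurface $\{D=0\}$. The matrix $\operatorname{adj}(I-T)$ has degree less than $m$ and equals $I$ at $z=0$. So no nontrivial constant combination of its rows, or of its columns, vanishes modulo $D$. Over $K$ it therefore has the form $\rho\lambda^\top$, where the entries of $\rho$ are linearly independent over $\mathbb C$, and so are those of $\lambda$. Denote their $m$-dimensional spans by $\mathcal R$ and $\mathcal L$.

The identity $(I-T)\rho=0$ reads $Y(z)\rho=P^{-1}\rho$, which recovers $z$ from $[\rho(z)]$. Hence the image of $z\mapsto[\rho(z)]$ has dimension $V-1\ge2$.

After a gauge transformation, $P'$ belongs to a finite list that does not depend on $\alpha$. Define $\rho',\lambda',\mathcal R',\mathcal L'$ for each member of the list. In $K$, the equation $N=N'$ becomes
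$$\sigma\tau=\sigma'\tau',\qquad \sigma=\alpha^\top\rho,\quad\tau=\lambda^\top\beta,\quad\sigma'=\alpha'^\top\rho',\quad\tau'=\lambda'^\top\beta' .$$

Choose a smooth dense open subset $U$ of the hypersurface on which all the vectors $\rho,\lambda,\rho',\lambda'$ are regular and neither $\rho$ nor $\tau$ vanishes. By Bertini, for generic $\alpha$ the divisor of $\sigma$ on $U$ is prime. One of $\sigma',\tau'$ is then a unit on $U$.

A finite-dimensional subspace of $K$ contains only finitely many units on $U$, up to scalars. Indeed, such a unit is determined up to a scalar by its orders along the finitely many boundary divisors of a normal compactification. Each order takes finitely many values on the subspace.

For each unit $\tau'\in\mathcal L'$, the condition $(\alpha^\top\rho)\tau/\tau'\in\mathcal R'$ defines a linear subspace of vectors $\alpha$. The same holds with $\mathcal R'$ and $\mathcal L'$ exchanged. Take $\alpha$ outside those of these finitely many subspaces that are proper.

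Suppose $\tau'$ is the unit, and put $\vartheta=\tau/\tau'$. Our $\alpha$ lies in the corresponding subspace, so that subspace is all of $\mathbb C^m$. Hence $\vartheta\mathcal R=\mathcal R'$, and $\rho'=\vartheta S\rho$ for a constant invertible $S$.

It follows that $(I-T')S\operatorname{adj}(I-T)$ vanishes modulo $D$. It has degree at most $m$ and equals $S$ at $z=0$, so it equals $DS$. Thus $T'S=ST$. Comparing adjugates gives $\lambda'=\vartheta^{-1}S^{-\top}\lambda$. By linear independence, the equations $\tau=\vartheta\tau'$ and $\sigma'=\vartheta\sigma$ now give $\beta'=S\beta$ and $S^\top\alpha'=\alpha$.

If $\sigma'$ is the unit, apply the same argument to $(\beta',T'^\top,\alpha')$. ∎

*Proof of Theorem 2.* The set of $(\alpha,P,\beta)$ for which the conclusion of Lemma 3 fails is constructible, by Chevalley's theorem. Its fiber over a generic $(P,\beta)$ is not dense, so the set itself is not dense. Choose $g_0$ so that $g_0(\theta)\ne0$ ensures this conclusion, the conclusions of Theorem 1, and $\alpha,\beta\ne0$.

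The difference $f_L-f'_L$ satisfies a monic recurrence of order $2m$. It vanishes at $2m$ consecutive lengths, hence at all later ones. So $f-f'$ is a polynomial.

Since $N=\sigma\tau\ne0$ in $K$, the reduced denominator of $f$ is $D$. Thus $D$ divides $D'$. Comparing degrees and constant terms gives $D'=D$. In particular $P'$ is invertible, so (1) applies to $\theta'$. Then $(N-N')/D$ is a polynomial, and $\deg(N-N')<m$ forces $N=N'$. Lemma 3 and (1) give $p'=p$ or $p'=p^R$. ∎

## C Proof of Theorem 3

**Part 1.** The conclusion of Theorem 2 is invariant under gauge transformations and under scaling $P$ or $\pi$. Given positive weights, scale $P$ to have spectral radius below one. Then conjugate it by the diagonal matrix with entries $(I-P)^{-1}\beta$, and normalize $\pi$. The result is self-terminating, so Remark 1 applies.

**Part 2.** By the Perron–Frobenius theorem, scaling and gauge transformations make any positive edge weights stochastic. By Remark 1, Theorem 1 holds for almost every stochastic $P$.

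Apply Lemma 3 with $\beta=\mathbf 1$. Its conclusion is invariant under scaling $\alpha$, so it holds for almost every initial law $\pi$. As in Appendix B, a competitor is similar to the true triple or to its reversal. In the second case, $T'(\mathbf 1)\beta'=\beta'$ becomes $P^\top\alpha=\alpha$, which fails for almost every $\pi$. So $p'=p$. For a positive model, $p$ determines $\pi$ and $P$ as conditional probabilities.

**Part 3.** Let $\Theta_0$ be the set of positive given-length models that have $D$ irreducible of degree $m$ and are determined by $f_r,\dots,f_{r+2m-1}$. It is semialgebraic, and its complement has lower dimension.

It suffices to prove that $\theta\mapsto f_L$ is injective on $\Theta_0$. The image of the complement has lower dimension, and by injectivity so does the preimage of that image in $\Theta_0$.

Suppose $\theta\ne\theta'$ in $\Theta_0$ have the same $f_L$. The polynomial $\chi(s,z)=\det(sI-T(z))$ is irreducible, with distinct roots $\mu_i(z)$. Put $\tilde N=\alpha^\top\operatorname{adj}(sI-T)\beta$, which is nonzero of degree $m-1$. For all $l\ge r$,
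$$f_l=\sum_ic_i\mu_i^l,\qquad c_i=\frac{\tilde N(\mu_i,z)}{\partial_s\chi(\mu_i,z)}\ne0 .$$
If $\chi\ne\chi'$, then $f_L-f'_L$ is a sum of $2m$ nonzero terms of this form with distinct roots. If $\chi=\chi'$, then $\tilde N\ne\tilde N'$ by the definition of $\Theta_0$. The difference is then a sum of $m$ nonzero terms with numerator $\tilde N-\tilde N'$.

No two of these roots have a constant ratio $\kappa$. Otherwise, by irreducibility, their characteristic polynomials would differ by the substitution $s\mapsto\kappa s$ and a scalar. At $z=\mathbf 1$ both belong to primitive stochastic matrices, which forces $\kappa=1$.

Restrict to a generic line $z=z_0+tz_1$, on which the terms stay nonzero and the ratios stay nonconstant. The roots generate a function field of some degree $\Delta$ over $\mathbb C(t)$. Let $S_0$ consist of $\infty$ and, for both models, the zeros of:

- $\chi(0,z)$;
- the discriminant of $\chi$;
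- the resultant of $\chi$ with the numerator in use.

Then $|S_0|\le1+2m+4m(m-1)\le4m^2$. Away from $S_0$ the extension is unramified, and the terms have no zeros or poles. For the set $S$ of points above $S_0$, the Riemann–Hurwitz formula gives $|S|+2\mathfrak g-2=\Delta(|S_0|-2)$. Hence $|S|+2\mathfrak g\le4m^2\Delta$.

Take two terms $c_1\mu_1^L$ and $c_2\mu_2^L$ of a minimal vanishing subsum. The nonconstant function $\mu_1/\mu_2$ lies in a subfield of degree at most $m^2$ over $\mathbb C(t)$. Its degree is therefore at least $\Delta/m^2$. The poles of each $\mu_i$ are bounded by those of $t$, so $\deg(c_1/c_2)\le4m\Delta$. The bound on unit equations gives
$$\frac{L\Delta}{m^2}\le4m\Delta+\binom{2m}2\,4m^2\Delta\le8m^4\Delta .$$
This contradicts $L>8m^6$. ∎

## D Proof of Theorem 4

### Nondegeneracy Is Generic

By Bézout, (G1) says that the projective system has $2^k$ simple solutions and none at infinity. In particular, $Q$ has no nonzero root. This is an open condition. It holds for $Q_i=x_i^2$ when $Ez$ has no zero entry.

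For (G2), let the $j\le k-1$ rows of $\Lambda$ be a basis of the annihilator of the range of $E$. Then $X$ is isomorphic to the product of $\ker E$ with
$$X_0=\{x:\Lambda(x-Q(x))=0\}.$$
For generic $(Q,E)$, these are $j$ generic quadrics through the origin. The quadrics through the origin embed $\mathbb C^k\setminus\{0\}$ in projective space, and each successive cut is made on a variety of dimension at least two. By Bertini, $X_0\setminus\{0\}$ is smooth and irreducible. At the origin the linear parts are independent, so $X_0$ is smooth of positive dimension there. This proves (G2).

Suppose $Q(x^\circ)+Ez^\circ=0$ and the Jacobian of $Q$ is invertible at $x^\circ$. Applying the implicit function theorem to $Q(\tilde x)+Ez^\circ=\tilde x/s$ gives a path
$$(x(s),\,s^2z^\circ)\in X,\qquad x(s)/s\to x^\circ\quad(s\to\infty). \tag{6}$$
So under (G1) some fiber of $X$ has $2^k$ distinct points, and a generic $\alpha$ separates them. This proves (G3).

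The three conditions are invariant under rescaling the coordinates $x_i$, the vector $z$ and the vector $\alpha$. Positive weights are normalized by dividing $x_i$ by $F_i(t\mathbf 1)$ and $z$ by $t$, for small $t>0$, and then scaling $\alpha$. Remark 1 applies.

### Functions of Slow Growth

Give each $x_i$ degree one and each $z_a$ degree two. Let $\mathcal J$ be the homogeneous ideal generated by the entries of $Q(x)+Ez$.

**Lemma 4.** Assume (G1).

1. If a polynomial of degree at most $e$ is $o(s^e)$ along all paths (6), its degree-$e$ part lies in $\mathcal J$.
2. No nonzero linear form in $x$ vanishes on $X$.
3. A regular function on $X$ bounded by $C(1+|z|)^{1/2}$ is affine in $x$.

*Proof.* Since $Q$ has no nonzero root, the zero set of $\mathcal J$ is finite over $\mathbb C^V$. It is therefore a complete intersection, and each of its components maps onto $\mathbb C^V$. Each component meets the simple fiber in (G1). So the points where the Jacobian of $Q$ is invertible are dense. A complete intersection has no embedded components, so $\mathcal J$ is radical.

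The hypothesis of part 1 makes the degree-$e$ part vanish at all these points, which proves part 1. Part 2 follows because $\mathcal J$ has no nonzero element of degree one.

For part 3, represent the function by a polynomial of least degree $e$. If $e\ge2$, part 1 writes its top part as $\sum_ia_i(Q(x)+Ez)_i$, with $a_i$ homogeneous of degree $e-2$. On $X$ this equals $\sum_ia_ix_i$, which has lower degree. This contradicts minimality, so $e\le1$. ∎

### Formal Proof of Theorem 4

**Short bags determine $f$.** Fix $z$. Near the origin, the curve $t\mapsto(F(tz),F'(tz),t)$ is the full solution set of at most $2k$ equations of degree at most two. By Bézout, it lies on an irreducible curve of degree at most $4^k$. The linear function $\alpha^\top x-\alpha'^\top x'$ vanishes on it to order greater than $4^k$, hence identically. So $f=f'$.

**The competitor lives on $X$.** The graph of $F$ is the germ of $X$ at the origin. By (G2), $\mathbb C(z,F)$ is the function field of $X$. By Bézout, the fiber in (G3) consists of $2^k$ simple points, so (G3) also holds on nearby fibers. Hence this field has degree $2^k$ over $\mathbb C(z)$ and is generated by $f$.

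The Jacobian of the competitor's system (2) is the identity at $z=0$. Hence $F'$ is an isolated solution of that system, regarded as a system over $\mathbb C(z)$. It is therefore algebraic, and its conjugates are isolated solutions too.

There are at least $2^k$ conjugates, since $f=\alpha'^\top F'$. By Bézout, the competitor has exactly $k$ nonterminals, there are exactly $2^k$ conjugates, and there are no solutions at infinity. Consequently $\mathbb C(z,F')=\mathbb C(z,f)$, and $Q'$ has no nonzero root.

Thus $F'$ is a vector of rational functions on $X$. Wherever it is defined,
$$|F'|^2\le C|Q'(F')|=C|F'-E'z|,$$
so $|F'|\le C'(1+|z|)^{1/2}$. A locally bounded rational function on a smooth variety is regular. By Lemma 4, $F'$ is affine in $x$. It vanishes at the origin, so $F'=Sx$ on $X$ for a constant matrix $S$.

**The rules agree.** The vector
$$H=Q'(Sx)+E'z-S\big(Q(x)+Ez\big)$$
is homogeneous of degree two and vanishes on $X$. By part 1 of Lemma 4, $H=M(Q(x)+Ez)$ for a constant matrix $M$. On $X$ this equals $Mx$, so $M=0$ by part 2. Hence $Q'(Sx)=SQ(x)$ and $E'=SE$. Part 2 and $f=f'$ also give $S^\top\alpha'=\alpha$.

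Let $Q(\cdot,\cdot)$ be the symmetric bilinear map associated with $Q$. The probability of an unordered tree is $\alpha^\top v$, where $v$ is defined recursively. A leaf $a$ has $v=E_{\cdot a}$. A tree whose subtrees have vectors $v_1,v_2$ has $v=2Q(v_1,v_2)$ if the subtrees differ, and $v=Q(v_1,v_1)$ if they coincide. By induction $v'=Sv$, so $\alpha'^\top v'=\alpha^\top v$. ∎

## E Proof of Theorem 5

All constants in this section depend only on $n$.

**Local stability.** For two weight vectors in the unit cube, let $\mathrm{err}$ be the largest difference between their bag weights at lengths $r,\dots,L_0$. Let $\|\cdot\|$ be the maximum norm over documents of lengths $r$ and $n$. Theorem 2 and the Łojasiewicz inequality give
$$|g(\theta_\Gamma)|\cdot\min\big(\|p'-p\|,\|p'-p^R\|\big)\le C\,\mathrm{err}^{1/C}. \tag{7}$$

By Hoeffding's inequality, $O(\eta^{-2}\log(V/\delta))$ samples estimate all the required frequencies within $\eta$, with probability at least $1-\delta$. Bag weights are Lipschitz on the cube, so each best grid point has $\mathrm{err}=O(\eta)$. By (7), it is within $\tau=O(\eta^{1/C}/\gamma)$ of $p$ or $p^R$.

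The definition of $g$ gives $|p(1^r2)-p(21^r)|\ge\gamma$ and $p(u)\ge\gamma$ for every $u\in\Sigma^r$. If $\tau<\gamma/2$, Step 3 therefore brings all local fits within $\tau$ of the same $q\in\{p,p^R\}$.

**Assembly.** Both $p$ and $p^R$ have the product form of Definition 1. With $M_{uv}=q(ub)/q(u)$, telescoping gives
$$q(w)=q(u_r)\prod_{t>r}M_{u_{t-1}u_t}.$$
Hence $h=\sum_{j\ge0}M^j\mathbf 1$ satisfies
$$h_u=\frac{\Pr_q(w\text{ starts with }u)}{q(u)}\in[1,1/\gamma].$$
On exact inputs, Step 5 thus returns a self-terminating model with law $q$ and stopping probabilities at least $\gamma$. Also $\|(I-M)^{-1}\|_\infty\le1/\gamma$.

On estimated inputs, $\|\hat M-M\|_\infty=O(V\tau/\gamma^2)$. Once $V\tau/\gamma^3$ is small, we have $\hat Mh<h$. The nonnegative matrix $\hat M$ then has spectral radius below one, so the output is a valid model. Moreover, $\|\hat h-h\|_\infty=O(V\tau/\gamma^4)$. The initial law and each transition law therefore have $\ell_1$ error at most $(V/\gamma)^{O(1)}\tau$.

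Couple the two chains step by step. The true chain makes at most $1/\gamma$ steps in expectation, so the total variation distance is also at most $(V/\gamma)^{O(1)}\tau$. Taking $\eta=(\gamma\epsilon/V)^{C'}$ with $C'$ large proves the sample and time bounds.

**Smoothing.** Any $j$ coordinates of the uniform law on a simplex with $j'>j$ coordinates have joint density at most $(j')^j$. Since $V\ge n+3$, the vector $\theta_\Gamma$ omits at least one coordinate of each simplex it uses. Its density on the cube is therefore at most $(V/\nu)^{O(1)}$.

For the fixed nonzero polynomial $g$, the subset $\{|g|<t\}$ of the cube has volume at most $Ct^{1/C}$ (Carbery and Wright 2001). A union bound over the at most $V^n$ sets $\Gamma$ gives
$$\Pr(\gamma<t)\le(V/\nu)^{O(1)}t^{1/C}.$$
This is at most $\delta$ for $t=(\nu\delta/V)^{C_n}$ with $C_n$ large enough. ∎
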